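# Client Drift under Partial Model Personalization Can Produce Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with partial model personalization, each client keeps one block of parameters and shares the other. Zhu et al. (KDD 2025) observed that this can worsen client drift. We ask which dynamics the drift can produce when every loss is smooth and jointly strongly convex with condition number $\kappa$. Without personalization, the answer is known: training converges to a biased point. For the alternating method FedAlt, we show that the dynamics become arbitrary above a small, explicit condition number.

With exact local solves, a map on a bounded set is a round of FedAlt if and only if it is $(\kappa-1)^2/(4\kappa)$-Lipschitz. With $K\ge2$ gradient steps on the shared block, the threshold is
$$\kappa_K=\frac{(\sqrt{2K}+\sqrt{K+1})^2}{K-1}\in\bigl(3+2\sqrt2,\ 7+4\sqrt3\,\bigr].$$
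Below it, a small learning rate gives linear convergence on every instance. At or above it, however small the learning rate, two clients can make the shared model follow any compactly supported smooth flow exactly. With proximal local solves, the threshold is $3+2\sqrt2$ for every penalty parameter. We also find the threshold for general blockwise learning-rate schedules. It is infinite only when the two blocks follow proportional schedules.

**Keywords:** Federated learning, partial model personalization, client drift, convergence threshold, chaos.

## 1 Introduction

Federated learning trains a model on many clients by alternating local updates with server averaging [12]. When clients hold different kinds of data, it is often better to share only part of the model. The two standard methods for this setting are FedSim, which updates the personalized and shared blocks simultaneously, and FedAlt, which trains the personalized block first and then freezes it [14].

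Local updates pull each client's copy of the shared block toward its own optimum, an effect called *client drift* [9]. Zhu et al. [19] reported that partial personalization can strengthen this effect. They interpreted FedAlt as an inexact penalty method and proposed FedAPM, which corrects the drift with ADMM. Their account of the added drift is intuitive and experimental, and it leaves a basic question open: *what can client drift do under partial personalization that it cannot do without it?*

On smooth strongly convex losses, drift is usually treated as a bias. This is accurate for FedAvg, whose rounds are contractions [11]. One might expect the same of FedAlt, since every local update decreases a jointly strongly convex loss.

Our main contribution is to show that this expectation fails, and to locate the point of failure. Drift carries a client far from the broadcast model. The personalized block is therefore fitted in one region of the loss and used in another, and convexity does not tie the two regions together. With exact local solves, the only restriction that survives is a Lipschitz bound (Theorem 1).

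We then treat inexact and regularized local training. Proximal terms of any size leave the threshold at $3+2\sqrt2$ (Theorem 2). With $K\ge2$ gradient steps on the shared block, some learning rate in the standard range guarantees convergence if and only if $\kappa<\kappa_K$ (Theorem 3). For general schedules, the threshold is determined by a single measure of mismatch between the learning rates of the two blocks (Theorem 4).

Finally, we give an example that can be checked by hand. It uses squared and squared-hinge terms in two variables, and one round of FedAlt is the tent map.

## 2 Related Work

We first review work on personalization and drift, and then the sources of our techniques.

**Personalized FL.** Alternating updates were used by Collins et al. [6]. Pillutla et al. [14] proved stationarity bounds for FedAlt and FedSim with learning rates tuned to the number of rounds. Those bounds leave an error term at a fixed learning rate, and they do not decide whether the iterates then converge. Zhu et al. [19] analyze FedAPM on smooth coercive losses. More recently, Zhu et al. [20] studied block updates through cross-curvature, with FedAlt and FedSim among their applications.

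**Dynamics of local updates.** Malinovsky et al. [11] proved that local fixed-point methods with contractive steps converge to a shifted fixed point. Charles and Konečný [4] and Wang [17] quantify such shifts. The closest work to ours is by Charles and Rush [5]. They show that the server update of FedAvg need not be a gradient field, construct closed orbits from nonconvex losses, and ask whether more regular losses can do the same. Our results concern FedAlt, for which we obtain arbitrary flows from strongly convex losses. We know of no earlier characterization of its rounds or sharp convergence threshold for it.

**Realization theorems.** Results saying that optimizing agents can generate arbitrary dynamics are classical in economics. Examples are due to Boldrin and Montrucchio [3], Dana and Montrucchio [7], and, for Lipschitz maps, Mitra and Sorger [13]. Andrade et al. [1] give one for learning in games. These works choose the objectives freely within their models. Here both blocks of a client minimize the same loss, whose condition number is prescribed.

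We borrow two techniques. Building worst-case functions by interpolation follows Taylor et al. [16] and Goujaud et al. [8]. Realizing a vector field by perturbing a neutral linear system is a standard idea in dynamics; see Poláčik [15].

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $B_N$ for the closed ball of radius $N$ at the origin. A client's parameters are $x=(v,w)$, and $\nabla_v,\nabla_u$ denote gradients in the first and second block. The symbol $\Delta$ denotes a difference between two runs. A $2\times2$ matrix acts on $(v,w)$ blockwise.

| Notation | Description |
|---|---|
| $v_i\in\mathbb R^{q_i}$, $i\in[m]$ | Personalized model of client $i$ |
| $u\in\mathbb R^p$ | Shared model |
| $w$ | A client's local copy of the shared model |
| $\sigma,\rho$ | Proximal weights of the two blocks |
| $\gamma,\eta$ | Learning rates of the two blocks |
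| $J,K$ | Numbers of local steps on the two blocks |

### 3.2 Partial Model Personalization

The objective is $\frac1m\sum_{i=1}^m f_i(v_i,u)$. We assume full participation and exact gradients. Round $t$ of FedAlt has three stages.

1. **Personalized phase.** Client $i$ computes $v_i^{t+1}$ by one of two rules.
   - *(V-prox)* Minimize $f_i(v,u^t)+\frac\sigma2\|v-v_i^t\|^2$, where $\sigma\ge0$.
   - *(V-grad)* Take $J\ge1$ gradient steps on $f_i(\cdot,u^t)$ from $v_i^t$, with rate $\gamma$.
2. **Shared phase.** Client $i$ computes $u_i^{t+1}$ by one of two rules.
   - *(U-prox)* Minimize $f_i(v_i^{t+1},w)+\frac\rho2\|w-u^t\|^2$, where $\rho\ge0$.
   - *(U-grad)* Take $K\ge2$ gradient steps on $f_i(v_i^{t+1},\cdot)$ from $u^t$, with rate $\eta$.
3. **Averaging.** The server sets $u^{t+1}=\frac1m\sum_i u_i^{t+1}$.

The two gradient rules give the method of [14]. The two proximal rules give the updates of FedAPM with zero multipliers and with the local model reset to $u^t$ in each round; compare [19, Section 4.4]. We call the case $\sigma=\rho=0$ *exact FedAlt*. In that case $u^{t+1}=T(u^t)$ for a *round map* $T$.

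We omit $K=1$, since the server update is then a gradient step on the global objective.

### 3.3 Extension of Jets

A *jet* on a set $\mathcal E\subset\mathbb R^d$ is a pair of maps $h:\mathcal E\to\mathbb R$ and $G:\mathcal E\to\mathbb R^d$. We use the following theorem of Wells [18] and Le Gruyer [10], in the form given in [2, Proposition 3.2 and Theorem 3.4].

**Proposition 1 (Extension).** *Let $\mathcal E$ be any set and $\delta>0$. A jet $(h,G)$ consists of the values and gradients on $\mathcal E$ of a function on $\mathbb R^d$ with $\delta$-Lipschitz gradient if and only if, for all $x,y\in\mathcal E$,*
$$h(y)-h(x)-\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac1{4\delta}\|G(x)-G(y)\|^2\le\tfrac\delta4\|x-y\|^2. \tag{1}$$

## 4 Client Drift as a Dynamical System

### 4.1 Problem Formulation

**Assumption 1.** *Every $f_i$ is $\mu$-strongly convex and $L$-smooth jointly in both blocks, with $\kappa:=L/\mu>1$. Learning rates lie in $(0,2/(L+\mu))$.*

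After rescaling we may take $L+\mu=2$, so that learning rates lie in $(0,1)$. Define
$$\delta:=\frac{\kappa-1}{\kappa+1},\qquad \beta:=\frac{\delta}{\sqrt{1-\delta^2}}=\frac{\kappa-1}{2\sqrt\kappa},\qquad \kappa_\infty:=3+2\sqrt2 .$$
The admissible losses form the class
$$\mathcal F_\delta:=\bigl\{\tfrac12\|x\|^2+h(x):\ \nabla h\text{ is }\delta\text{-Lipschitz}\bigr\}.$$
Note that $\kappa=\kappa_\infty$ corresponds to $\delta=1/\sqrt2$ and $\beta=1$.

### 4.2 Stability and Universality

A *method* is a choice of rules with all parameters fixed.

**Definition 1 (Stable).** *A method is stable at $\kappa$ if, for any number of clients, any dimensions and any losses in $\mathcal F_\delta$, there is one state to which the iterates converge linearly from every initialization.*

The limit may be biased. Stability says only that training settles down.

**Definition 2 (Universal).** *A method is universal at $\kappa$ if the following holds for every $p$, every smooth compactly supported vector field $F$ on $\mathbb R^p$ with flow $\varphi_s$, every $r>0$, and all sufficiently small $\varepsilon>0$.*

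*There are two losses in $\mathcal F_\delta$ on $\mathbb R^p\times\mathbb R^p$, a continuous map $V$, and constants $C$ and $\nu\in(0,1)$ such that, whenever $\|u^0\|\le r$ and $E:=\max_i\|v_i^0-V(u^0)\|\le r$, some $\bar u$ satisfies*
$$\|u^t-\varphi_{\varepsilon t}(\bar u)\|\le CE\nu^t\qquad\text{for all }t\ge0.$$

Taking $E=0$ gives $u^t=\varphi_{\varepsilon t}(u^0)$ exactly, and the other initializations approach an orbit of the flow exponentially fast. A universal method therefore exhibits attracting invariant circles, chaotic attractors, and any finite number of competing limits.

### 4.3 The Split Method

Our constructions pass through an auxiliary algorithm. In the *split method*, two clients each hold the same list of losses $g_0,\dots,g_{n-1}\in\mathcal F_\delta$ and use different entries at different stages of a round.

- The personalized phase uses $g_0$.
- Under (U-prox), $n=2$ and the shared phase uses $g_1$.
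- Under (U-grad), $n=K$ and shared step $k=0,\dots,K-1$ uses $g_k$.

The *evaluation points* of a run are the points where gradients are taken. For a proximal rule, this is the point containing its output.

**Definition 3 (Neutral list).** *Let $g_k(x)=\frac12\langle x,(I-M_k)x\rangle$, where the $M_k$ are symmetric $2\times2$ matrices with $\|M_k\|<\delta$. The list is neutral if there is $b>0$ such that, for every $u$, we have $\nabla_v g_0(bu,u)=0$ and the shared phase started at $(bu,u)$ returns $u$.*

### 4.4 Discussions

A gradient step on both blocks of a loss in $\mathcal F_\delta$ is $(1-\eta+\eta\delta)$-Lipschitz, and averaging is an orthogonal projection. Hence FedAvg, and FedSim with a common learning rate, are stable at every $\kappa$. Changing the loss between steps would not affect this argument.

Alternating updates have no such protection. When $\beta>1$, fitting one block to the other can magnify a perturbation. In centralized training this is harmless, because all updates decrease one function. Drift removes that safeguard by letting successive updates see unrelated parts of the loss.

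FedAPM differs from the proximal rules above in two ways: it keeps a multiplier, and it fits $v_i$ at the local model $u_i^t$. The second difference already matters. With zero multipliers, $\rho>0$ and no reset, the iteration is block descent on
$$\sum_i\Bigl[f_i(v_i,u_i)+\frac\rho2\|u_i-u\|^2\Bigr].$$
With the reset, Theorem 2 gives periodic orbits. In general, then, no penalized objective decreases strictly along the iterates.

## 5 Convergence Analysis

We first state two key lemmas and then the main results. Assumption 1 is in force throughout, and all proofs are in the Appendix.

### 5.1 Key Lemmas

**Lemma 1 (Decoupling).** *For any list $g_0,\dots,g_{n-1}\in\mathcal F_\delta$ and any $N$, there are $f_+,f_-\in\mathcal F_\delta$ with the following property. Every run of the split method whose evaluation points lie in $B_N$ has the same personalized and server iterates as the ordinary method on $f_+,f_-$.*

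**Lemma 2 (Realization).** *If a shared rule admits a neutral list, then the method is universal at $\kappa$ with either personalized rule.*

Lemma 1 loses nothing in the condition number. This is why the thresholds below are sharp.

### 5.2 Exact and Proximal Updates

**Theorem 1.** *Let $\Omega\subset\mathbb R^p$ be bounded. A map $T:\Omega\to\mathbb R^p$ is the restriction of a round map of exact FedAlt with losses in $\mathcal F_\delta$ if and only if*
$$\|T(u)-T(u')\|\le\frac{(\kappa-1)^2}{4\kappa}\,\|u-u'\|\qquad\text{for all }u,u'\in\Omega .$$
*Two clients with $q_1=q_2=p$ always suffice.*

For $\kappa<\kappa_\infty$, every round map is a contraction. For every $\kappa>\kappa_\infty$, a tent map of slope greater than one occurs already with $p=1$.

The region carrying these dynamics is comparable in size to the drift. Suppose $\kappa\ge\kappa_\infty$ and $\Omega\cup T(\Omega)\subset B_r$. Then the two local models in our construction lie within $8\sqrt\kappa\,r$ of their average.

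**Theorem 2.** *Consider (U-prox) with any $\rho\ge0$, together with either personalized rule.*

a) *If $\kappa<3+2\sqrt2$, the method is stable.*

b) *If $\kappa>3+2\sqrt2$, the method is universal.*

A large penalty keeps the local models close to the shared one, but it does not move the threshold.

### 5.3 Gradient Updates

**Theorem 3.** *Consider (U-grad) with $K\ge2$, together with either personalized rule, and let*
$$\kappa_K:=\frac{\sqrt{2K}+\sqrt{K+1}}{\sqrt{2K}-\sqrt{K+1}} .$$

a) *If $\kappa<\kappa_K$, the method is stable for all sufficiently small $\eta$. If $\kappa<\kappa_\infty$, it is stable for every $\eta\in(0,1)$.*

b) *If $\kappa\ge\kappa_K$, the method is universal for every $\eta\in(0,1)$.*

The threshold does not depend on $J$, $\gamma$ or $\sigma$. Its values are as follows.

| $K$ | 2 | 3 | 5 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa_K$ | $7+4\sqrt3\approx13.93$ | $5+2\sqrt6\approx9.90$ | $4+\sqrt{15}\approx7.87$ | $7$ | $3+2\sqrt2\approx5.83$ |

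### 5.4 General Schedules

We finally ask how much simultaneity is needed for stability. Let $P$ and $Q$ be probability vectors indexed by $0,\dots,K-1$, with $Q_k>0$ for $k\le K-2$. Fix $\tau>0$, and set $W_k:=\operatorname{diag}(P_k,Q_k)$ and $D:=\operatorname{diag}(\tau,1)$.

In the *scheduled method*, client $i$ starts from $x_0=(v_i^t,u^t)$ and runs
$$x_{k+1}=x_k-\eta DW_k\nabla f_i(x_k),\qquad k=0,\dots,K-1 .$$
The server then averages the shared blocks. FedSim has $P=Q$. Freezing or warming up one block for part of a round gives $P\ne Q$. In the split version, step $k$ uses $g_k$, and Lemma 1 holds for this version too.

Define the *mismatch*
$$\Gamma:=\max_{z\in\mathbb R^2,\ \|z\|=1}\ \sum_k\|W_kz\|\ \in[1,\sqrt2].$$
Since $\sum_kW_k=I$, the equality case of the triangle inequality shows that $\Gamma=1$ if and only if $P=Q$.

**Theorem 4.** *Let $\kappa_\Gamma:=(\Gamma+1)/(\Gamma-1)$, with $\kappa_\Gamma=\infty$ when $\Gamma=1$. The following statements hold for all sufficiently small $\eta$.*

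a) *If $\kappa<\kappa_\Gamma$, the scheduled method is stable.*

b) *Suppose $\kappa>\kappa_\Gamma$. For every smooth compactly supported $F$ and every $y^0\in\mathbb R^p$, there is $C$ with the following property. For all small $\varepsilon>0$, there are a run on two losses in $\mathcal F_\delta$ and a sequence $(y^t)$ starting at $y^0$ such that*
$$\|u^t-y^t\|\le C\varepsilon,\qquad \|y^{t+1}-y^t-\varepsilon F(y^t)\|\le C\varepsilon^2\qquad\text{for all }t\ge0.$$
*In particular, some runs do not converge.*

Within this family, only proportional schedules are stable at every condition number for small learning rates. For example, one shared step followed by one personalized step has $Q=(1,0)$ and $P=(0,1)$. Then $\Gamma=\sqrt2$, and the threshold is again $3+2\sqrt2$.

## 6 A Numerical Example

The phenomenon also occurs for familiar losses. Take $v,u\in\mathbb R$, write $a_+=\max\{a,0\}$, and let
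$$f_1=\tfrac12\bigl[(v-u)^2+(u-42)^2+(u-11v)_+^2+(u+28v-30)_+^2\bigr],\qquad f_2=\tfrac12\bigl[v^2+(u+14)^2\bigr].$$
Both losses are strongly convex, nonnegative and semialgebraic, with Lipschitz gradients. They therefore satisfy the assumptions of the FedAPM analysis in [19].

Run exact FedAlt from $u\in[0,1]$. Both hinges vanish at $(u,u)$, so client 1 chooses $v=u$. It then solves
$$(w-v)+(w-42)+(w-11v)_++(w+28v-30)_+=0 .$$
Substitution shows that $w=14+4v$ for $v\le\frac12$ and $w=18-4v$ for $v\ge\frac12$. Client 2 always returns $-14$. Hence
$$u^{t+1}=\min\{2u^t,\ 2-2u^t\}.$$
This is the full tent map. It has periodic orbits of every period, such as $\frac27\to\frac47\to\frac67\to\frac27$, and almost every orbit is equidistributed in $[0,1]$. On the same losses, FedAvg and FedSim with learning rate $1/L$ converge linearly for any number of local steps.

## 7 Conclusions and Future Work

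We characterized the rounds of exact FedAlt and found sharp convergence thresholds for proximal, gradient and scheduled local training. Above these thresholds, training the two blocks separately turns client drift from a bias into a source of arbitrary dynamics.

These are worst-case results for fixed parameters, full participation and exact gradients. The losses in Theorems 2–4 depend on the method's parameters, so there is no conflict with guarantees in which the learning rate tends to zero on a fixed instance. We have not settled the boundary cases of Theorems 2 and 4 in general, nor found the largest stable learning rate for $\kappa_\infty\le\kappa<\kappa_K$. It also remains to learn how often these dynamics arise on real data.

## Appendix A: Proofs

### A.1 Some Useful Properties

We repeatedly use one fact from plane geometry. For $x,x'\in\mathbb R^2$ with $x\ne0$, there is a symmetric matrix $M$ with $Mx=x'$ and $\|M\|=\|x'\|/\|x\|$, namely a multiple of a reflection.

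**Lemma 3 (Block minimizers).** *Let $f=\frac12\|x\|^2+h\in\mathcal F_\delta$ and $v^*(u):=\arg\min f(\cdot,u)$. Compare the points $(v^*(u),u)$ and $(v^*(u'),u')$ for $u\ne u'$, and put $b:=\|\Delta v^*\|/\|\Delta u\|$. Then $b\le\beta$ and*
$$\|\Delta\nabla_uh\|\le a(b)\|\Delta u\|,\qquad a(b):=\sqrt{\delta^2(1+b^2)-b^2}.$$

*Proof.* At both points $\nabla_vh=-v^*$. The Lipschitz condition therefore reads
$$\|\Delta v^*\|^2+\|\Delta\nabla_uh\|^2\le\delta^2(\|\Delta v^*\|^2+\|\Delta u\|^2),$$
which gives both claims. ∎

**Lemma 4 (Gluing).** *Let finitely many jets $(h_k,G_k)$ on sets $\mathcal E_k\subset B_N$ satisfy (1), with $\|G_k\|\le N$ and $|h_k|\le N^2$. Let the vectors $o_k$ be pairwise at distance at least $8N/\delta$. Then some function $\tilde h$ with $\delta$-Lipschitz gradient satisfies $\nabla\tilde h(x+o_k)=G_k(x)$ for all $k$ and all $x\in\mathcal E_k$.*

*Proof.* Translate the $k$-th jet by $o_k$. Inequality (1) holds within each translate. Points in different translates are at distance $d\ge6N/\delta$. For such points, the left side of (1) is at most
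$$2N^2+Nd+N^2/\delta\le\tfrac32Nd\le\tfrac\delta4d^2 .$$
Apply Proposition 1 to the union. ∎

Fix a unit vector $\mathbf e\in\mathbb R^p$. Our pairs of losses have the form
$$f_\pm(v,w)=\tfrac12\|v\|^2+\tfrac12\|w\mp R\mathbf e\|^2+\tilde h_\pm(v,w), \tag{2}$$
with $\tilde h_\pm$ given by Lemma 4. They lie in $\mathcal F_\delta$, since that class is closed under adding affine functions.

### A.2 Decoupling

*Proof of Lemma 1.* Put $c_0=0$. Under (U-prox), put $c_1=1/(1+\rho)$. For gradient steps, put $c_{k+1}=c_k+\eta_k(1-c_k)$, where $\eta_k=\eta$ under (U-grad) and $\eta_k=\eta Q_k$ in the scheduled method. In every case $c_0<\dots<c_{n-1}$.

Write $g_k=\frac12\|x\|^2+h_k$. The jets of $h_k$ on $B_N$ are bounded and satisfy (1). For large $R$, Lemma 4 (with a larger constant in place of $N$) applies with $o_k=(0,\pm c_kR\mathbf e)$. The resulting losses (2) satisfy
$$\nabla f_\pm(v,\,w\pm c_kR\mathbf e)=\nabla g_k(v,w)\pm\bigl(0,\,(c_k-1)R\mathbf e\bigr)\qquad\text{for }(v,w)\in B_N. \tag{3}$$

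We claim that after $k$ shared updates, the state of client $\pm$ equals its state in the split run plus $(0,\pm c_kR\mathbf e)$. This holds at the start of a round, and each kind of update preserves it.

- By (3), the $v$-gradients agree. Hence personalized gradient steps agree, and so do the optimality conditions for (V-prox).
- A shared gradient step changes the offset coefficient from $c_k$ to $c_k-\eta_k(c_k-1)=c_{k+1}$.
- Under (U-prox), the split output plus $\pm c_1R\mathbf e$ satisfies the optimality condition for $f_\pm$, because $c_1-1+\rho c_1=0$.

The proximal subproblems are strongly convex, so their optimality conditions determine the updates. The two offsets cancel at the server, and induction over rounds completes the proof. ∎

### A.3 Realization

*Proof of Lemma 2.* Constants in $O(\cdot)$ are independent of $\varepsilon$ and $t$.

**Step 1: The linear round.** Neutrality gives $\nabla_vg_0(v,u)=A(v-bu)$, where $A=1-(M_0)_{11}\in(0,2)$. The personalized phase is therefore
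$$v\mapsto\lambda v+(1-\lambda)bu,\qquad \lambda=\frac{\sigma}{\sigma+A}\quad\text{or}\quad\lambda=(1-\gamma A)^J.$$
The shared phase is linear with scalar coefficients. By neutrality it returns $\theta u+(1-\theta)v/b$, where
$$\theta=\frac{\rho}{\rho+1-(M_1)_{22}}\quad\text{or}\quad\theta=\prod_k\bigl(1-\eta+\eta(M_k)_{22}\bigr).$$
In all cases $|\lambda|<1$ and $|\theta|<1$.

We will perturb the shared phase so that its output increases by $S(v/b)$, for a small map $S$. In the variables $y_i^t:=v_i^{t+1}/b$, the desired recursion is
$$u^{t+1}=\theta u^t+\tfrac12\sum_{i=1}^2\bigl[(1-\theta)y_i^t+S(y_i^t)\bigr],\qquad y_i^{t+1}=\lambda y_i^t+(1-\lambda)u^{t+1}. \tag{4}$$

**Step 2: The choice of $S$.** Grönwall's inequality for the flow and its first two derivatives gives $\|\varphi_s-\mathrm{id}\|_{C^2}\le C|s|e^{C|s|}$. For small $\varepsilon$, the series
$$Y:=(1-\lambda)\sum_{j\ge0}\lambda^j\varphi_{-j\varepsilon}$$
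therefore converges and satisfies $\|Y-\mathrm{id}\|_{C^2}=O(\varepsilon)$. Thus $Y$ is a $C^2$ diffeomorphism, and the first two derivatives of $Y^{-1}$ are $O(1)$. Shifting the summation index gives
$$Y\circ\varphi_\varepsilon=\lambda Y+(1-\lambda)\varphi_\varepsilon. \tag{5}$$
Define
$$S:=\bigl(\varphi_\varepsilon-\theta\,\mathrm{id}-(1-\theta)Y\bigr)\circ Y^{-1},\qquad V:=b\,Y\circ\varphi_{-\varepsilon}.$$
The expression in parentheses equals $(\varphi_\varepsilon-\mathrm{id})-(1-\theta)(Y-\mathrm{id})$, so $\|S\|_{C^2}=O(\varepsilon)$.

**Step 3: Solutions of (4) follow the flow.** Let $\zeta_i^t:=y_i^t-Y(u^t)$, write $\zeta^t=(\zeta_1^t,\zeta_2^t)$, and let $\bar\zeta^t$ be the mean of the two entries. Identity (5) gives $\zeta_i^0=\lambda(v_i^0-V(u^0))/b$. By the definition of $S$,
$$d^t:=u^{t+1}-\varphi_\varepsilon(u^t)=(1-\theta)\bar\zeta^t+O(\varepsilon\|\zeta^t\|).$$
Using (5) again,
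$$\begin{aligned}
\zeta_i^{t+1}&=\lambda\zeta_i^t+(1-\lambda)d^t-\bigl[Y(\varphi_\varepsilon(u^t)+d^t)-Y(\varphi_\varepsilon(u^t))\bigr]\\
&=\lambda(\zeta_i^t-d^t)+O(\varepsilon\|d^t\|)\\
&=\lambda\bigl(\zeta_i^t-\bar\zeta^t+\theta\bar\zeta^t\bigr)+O(\varepsilon\|\zeta^t\|).
\end{aligned}$$
The map in the last parentheses multiplies the mean by $\theta$ and preserves deviations from the mean, so its norm is at most one. Put $\nu:=(1+|\lambda|)/2$. For small $\varepsilon$ we obtain $\|\zeta^{t+1}\|\le\nu\|\zeta^t\|$, and hence $\|d^t\|=O(E\nu^t)$.

The map $\varphi_{-\varepsilon}$ has a Lipschitz constant $\Lambda=1+O(\varepsilon)$, and we may assume $\Lambda\nu\le(1+\nu)/2$. For integers $s\ge t$,
$$\|\varphi_{(t-s-1)\varepsilon}(u^{s+1})-\varphi_{(t-s)\varepsilon}(u^s)\|\le\Lambda^{s+1-t}\|d^s\|.$$
Taking $t=0$ shows that $\bar u:=\lim_s\varphi_{-s\varepsilon}(u^s)$ exists. Summing over $s\ge t$ gives $\|u^t-\varphi_{\varepsilon t}(\bar u)\|=O(E\nu^t)$.

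**Step 4: Realizing (4).** Let $B_{r_0}$ contain the support of $F$. Then $\|\varphi_\varepsilon(u)\|\le\max\{\|u\|,r_0\}$, so
$$\|u^t\|\le\max\{r,r_0\}+\sum_s\|d^s\|.$$
Thus $u^t$ and $v_i^t$ are bounded uniformly in $t$, in small $\varepsilon$, and over the initializations of Definition 2. The intended evaluation points are fixed linear functions of $v_i^t$, $u^t$ and $S(y_i^t)$. They therefore lie in a ball $B_N$ with $N$ independent of $\varepsilon$.

Choose a smooth compactly supported $\psi:\mathbb R^p\to\mathbb R^p$ with $\psi(w)=w$ on $B_{N+1}$. Replace $g_{n-1}$ by
$$g_{n-1}(v,w)-\omega\,\langle S(v/b),\psi(w)\rangle,$$
where $\omega=1/\eta$ under (U-grad) and $\omega=\rho+1-(M_1)_{22}$ under (U-prox). The new term has Hessian $O(\varepsilon)$. Since $\|M_{n-1}\|<\delta$, the modified loss lies in $\mathcal F_\delta$ for small $\varepsilon$.

On $B_N$, its shared gradient changes by $-\omega S(v/b)$, which adds exactly $S(v/b)$ to the output of the shared phase. The personalized phase is unchanged, because $n\ge2$. The split method therefore follows (4), and Lemma 1 transfers these runs to the ordinary method. ∎

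### A.4 Proof of Theorem 1

*Necessity.* By Lemma 3, $u\mapsto\arg\min f_i(\cdot,u)$ is $\beta$-Lipschitz. By symmetry, so is $v\mapsto\arg\min f_i(v,\cdot)$. The round map is an average of compositions of such maps. It is therefore $\beta^2$-Lipschitz, and $\beta^2=(\kappa-1)^2/(4\kappa)$.

*Sufficiency.* Let $T$ be $\beta^2$-Lipschitz, and choose $r>0$ with $\Omega\cup T(\Omega)\subset B_r$. Consider two jets:

- the jet of $-\frac12\|v\|^2$ on $\mathcal E_0:=\{(\beta u,u):u\in\Omega\}$;
- the jet of $-\frac12\|w\|^2$ on $\mathcal E_1:=\{(\beta u,T(u)):u\in\Omega\}$.

For the jet of a quadratic function, the first three terms of (1) cancel, so (1) reduces to $\|\Delta G\|\le\delta\|\Delta x\|$. On $\mathcal E_0$ this reads $\|\Delta v\|\le\beta\|\Delta w\|$, which holds with equality. On $\mathcal E_1$ it reads $\|\Delta w\|\le\beta\|\Delta v\|$, which is the hypothesis on $T$.

Apply Lemma 4 with $N=r\sqrt{1+\beta^2}$, $R=8N/\delta$, $o_0=0$ and $o_1=(0,\pm R\mathbf e)$. For $u\in\Omega$, the losses (2) satisfy
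$$\nabla_vf_\pm(\beta u,u)=0,\qquad \nabla_uf_\pm(\beta u,\,T(u)\pm R\mathbf e)=0 .$$
Both clients thus choose $v=\beta u$. They return $T(u)\pm R\mathbf e$, whose average is $T(u)$.

Finally, if $\kappa\ge\kappa_\infty$, then $R=8r\beta/\delta^2\le16r\beta\le8\sqrt\kappa\,r$. ∎

### A.5 Proof of Theorem 2

a) We prove stability for every combination of rules when $c:=\sqrt2\,\delta<1$. Compare two runs, and let $X:=\max\{\|\Delta u\|,\max_i\|\Delta v_i\|\}$ at the start of a round. Suppose both block differences of a client are at most $X$.

A gradient step with rate $s\in(0,1)$ leaves the updated block with difference at most $(1-s+sc)X$. A proximal step with weight $s\ge0$ leaves it with a difference $X'$ satisfying
$$(1+s)X'\le sX+c\max\{X,X'\}.$$
This excludes $X'>X$, and so gives $X'\le\frac{s+c}{s+1}X$.

Every block is updated at least once, and averaging does not increase the maximum. The round is therefore a contraction in this norm.

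b) Here $\delta>1/\sqrt2$. Choose symmetric matrices of norm $1/\sqrt2$ with
$$M_0(1,1)^\top=(1,0)^\top,\qquad M_1(1,1)^\top=(0,1)^\top.$$
Then $\nabla_vg_0(u,u)=0$ and $\nabla_ug_1(u,u)=0$. The list is neutral with $b=1$ for every $\rho$, and Lemma 2 applies. ∎

### A.6 Proof of Theorem 3

The value $\kappa=\kappa_K$ corresponds to $\delta=\delta_K:=\sqrt{(K+1)/(2K)}$, and to $\beta^2=(K+1)/(K-1)$.

a) The case $\kappa<\kappa_\infty$ is covered by Section A.5. Let $\kappa<\kappa_K$. Constants below depend only on $\kappa$, $K$ and the personalized rule.

First let $T$ be the round map obtained when each client uses $v_i^*(u)$. Fix a client and two inputs, and let $b\in[0,\beta]$ be as in Lemma 3. After $k$ shared steps we have $\|\Delta w_k\|\le\ell_k\|\Delta u\|$, where
$$\ell_1=1-\eta+\eta\,a(b),\qquad \ell_{k+1}=(1-\eta)\ell_k+\eta\delta\sqrt{b^2+\ell_k^2}.$$
Uniformly in $b$,
$$\ell_K=1+\eta\bigl[a(b)+(K-1)\delta\sqrt{1+b^2}-K\bigr]+O(\eta^2).$$
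Since $a(b)^2+(1-\delta^2)(1+b^2)=1$, the Cauchy–Schwarz inequality gives
$$a(b)+(K-1)\delta\sqrt{1+b^2}\le\sqrt{1+(K-1)^2\beta^2}<K .$$
For small $\eta$, the map $T$ is therefore $(1-c\eta)$-Lipschitz for some $c>0$. Let $u^\circ$ be its fixed point. The map $T-\mathrm{id}$ is $\eta$ times an average of sums of $K$ maps with bounded Lipschitz constants. Hence $\|T(u)-u\|\le C\eta\|u-u^\circ\|$.

Now consider the actual personalized rule. It reduces the distance to $v_i^*(u^t)$ by a factor of at most $\lambda_0<1$, where $\lambda_0=\sigma/(\sigma+1-\delta)$ or $\lambda_0=(1-\gamma+\gamma\delta)^J$. Put
$$X^t:=\|u^t-u^\circ\|,\qquad E^t:=\max_i\|v_i^{t+1}-v_i^*(u^t)\|.$$
Each shared step satisfies $\|\Delta w_{k+1}\|\le\|\Delta w_k\|+\eta\|\Delta v\|$, so $\|u^{t+1}-T(u^t)\|\le K\eta E^t$. It follows that
$$X^{t+1}\le(1-c\eta)X^t+K\eta E^t,$$
$$E^{t+1}\le\lambda_0\bigl(E^t+\beta\|u^{t+1}-u^t\|\bigr)\le(\lambda_0+\beta K\eta)E^t+\beta C\eta X^t .$$
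In each round, $X^t+\sqrt\eta\,E^t$ is thus multiplied by at most
$$\max\bigl\{1-c\eta+\beta C\eta^{3/2},\ \lambda_0+\beta K\eta+K\sqrt\eta\bigr\}.$$
This factor is less than one for small $\eta$, which proves stability.

b) Let $\delta\ge\delta_K$, $\eta\in(0,1)$ and $b:=\sqrt{(K+2)/K}$. Direct calculation gives
$$\delta_K\sqrt{1+b^2}=\sqrt{b^2+K^{-2}}=\frac{K+1}K,\qquad \frac{\delta_K}{\sqrt{1+b^2}}=\frac12. \tag{6}$$
For $s\in[0,1]$, define
$$\ell_1=1-\eta+\frac{\eta s}K,\qquad \ell_{k+1}=(1-\eta)\ell_k+\eta s\delta_K\sqrt{b^2+\ell_k^2}.$$
At $s=0$ we have $\ell_K=(1-\eta)^K<1$.

At $s=1$, convexity and (6) give $\delta_K\sqrt{b^2+\ell^2}\ge\frac{K+1}K+\frac{\ell-1}2$ for every $\ell$. With $\chi:=1-\eta/2$, we obtain
$$\ell_1-1=-\frac{\eta(K-1)}K,\qquad \ell_{k+1}-1\ge\chi(\ell_k-1)+\frac\eta K .$$
Therefore
$$\ell_K-1\ge\frac\eta K\Bigl[\sum_{j=0}^{K-2}\chi^j-(K-1)\chi^{K-1}\Bigr]>0 .$$

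By continuity, $\ell_K=1$ for some $s\in(0,1)$. For this $s$, choose multiples of reflections with
$$M_0\begin{pmatrix}b\\1\end{pmatrix}=\begin{pmatrix}b\\ s/K\end{pmatrix},\qquad M_k\begin{pmatrix}b\\ \ell_k\end{pmatrix}=\begin{pmatrix}0\\ s\delta_K\sqrt{b^2+\ell_k^2}\end{pmatrix}\quad(1\le k<K).$$
Since $s<1$, (6) shows that all of them have norm less than $\delta_K\le\delta$. We have $\nabla_vg_0(bu,u)=0$, and the shared phase started at $(bu,u)$ visits $\ell_1u,\dots,\ell_Ku=u$. The list is neutral, and Lemma 2 applies. ∎

### A.7 Proof of Theorem 4

a) The differences between two local runs satisfy
$$\Delta_{k+1}=\Delta_k-\eta DW_k(\Delta_k+H_k),\qquad \|H_k\|\le\delta\|\Delta_k\|.$$
Hence $\|\Delta_k-\Delta_0\|=O(\eta)\|\Delta_0\|$. Applying the definition of $\Gamma$ to the two block norms of $\Delta_0$ gives $\sum_k\|W_k\Delta_0\|\le\Gamma\|\Delta_0\|$. Therefore
$$\begin{aligned}
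\langle\Delta_K,D^{-1}\Delta_K\rangle-\langle\Delta_0,D^{-1}\Delta_0\rangle&=-2\eta\sum_k\langle W_k\Delta_0,\Delta_0+H_k\rangle+O(\eta^2)\|\Delta_0\|^2\\
&\le\bigl[-2\eta(1-\delta\Gamma)+O(\eta^2)\bigr]\|\Delta_0\|^2 .
\end{aligned}$$
The condition $\kappa<\kappa_\Gamma$ means $\delta\Gamma<1$. Sum over the clients, and note that averaging does not increase $\sum_i\|\Delta u_i\|^2$. For small $\eta$, the round is a contraction in the resulting weighted norm.

b) Now $\delta\Gamma>1$.

**Step 1: A linear round with eigenvalue one.** Let $z=(z_1,z_2)$ be a nonnegative maximizer in the definition of $\Gamma$. Both entries are positive, because the coordinate vectors give the value $1<\Gamma$. Write $z^\perp=(z_2,-z_1)$.

Let $Z_k$ be a reflection exchanging $z$ and $W_kz/\|W_kz\|$; if $W_k=0$, take any reflection. Put $\Sigma:=\sum_kW_kZ_k$. The vector $\Sigma z$ is the gradient at $z$ of the function being maximized, so Lagrange's condition gives $\Sigma z=\Gamma z$. Also
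$$\Sigma^\top z=\sum_kZ_kW_kz=\Gamma z .$$
Thus $z^\perp$ is an eigenvector of $\Sigma$, with some eigenvalue $\Gamma'$. Since $\operatorname{tr}\Sigma\le2$, we have $\Gamma'<\Gamma$.

Take $g_k(x)=\frac12\langle x,(I-sZ_k)x\rangle$. If both clients start in the same state, a split round multiplies that state by
$$A=A_{K-1}\cdots A_0=I-\eta B(s,\eta),\qquad A_k:=I-\eta DW_k(I-sZ_k).$$
Here $B$ is polynomial in $(s,\eta)$, and $B(s,0)=D(I-s\Sigma)$. The function
$$\det B(s,0)=\tau(1-s\Gamma)(1-s\Gamma')$$
has a simple zero at $s=1/\Gamma<\delta$. The implicit function theorem gives $s(\eta)\to1/\Gamma$ with $\det B(s(\eta),\eta)=0$. Moreover,
$$B(s(\eta),\eta)\to(1-\Gamma'/\Gamma)\,Dz^\perp(z^\perp)^\top\qquad\text{as }\eta\to0, \tag{7}$$
and this limit has positive trace. For small $\eta$ we therefore have $0<s(\eta)<\delta$, and $A$ has eigenvalues $1$ and $\nu\in(0,1)$.

Let $\xi,\xi'$ be the corresponding right eigenvectors and $\alpha,\alpha'$ the dual basis. By (7), the lines spanned by $\xi$, $\alpha$ and $\alpha'$ tend to those spanned by $z$, $D^{-1}z$ and $z^\perp$. Normalize the second entry of $\xi$ to be one. In the coordinates $y=\alpha^\top x$ and $\zeta=\alpha'^\top x$, both in $\mathbb R^p$, we then have $u=y+\xi_2'\zeta$.

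**Step 2: The perturbation.** Choose $j$ with $P_j\ne Q_j$, and define
$$A_<:=A_{j-1}\cdots A_0,\qquad H:=A_{K-1}\cdots A_{j+1}\,DW_j\,A_<^{-\top}.$$
As $\eta\to0$, we have $H\to DW_j$. Since
$$(D^{-1}z)^\top DW_jz^\perp=z_1z_2(P_j-Q_j)\ne0,$$
it follows that $\alpha^\top H\alpha'\ne0$ for small $\eta$. Fix such an $\eta$.

Let $\psi$ be smooth and compactly supported, with $\psi(\zeta)=\zeta$ on $B_2$. Set $\Psi(x):=\langle F(y),\psi(\zeta)\rangle$, and replace $g_j(x)$ by
$$g_j(x)-\frac{\varepsilon}{\eta\,\alpha^\top H\alpha'}\,\Psi(A_<^{-1}x).$$
For small $\varepsilon$, this loss lies in $\mathcal F_\delta$. The split round becomes
$$x^+=Ax+\frac{\varepsilon\,H\nabla\Psi(x)}{\alpha^\top H\alpha'}.$$
Write $F'$ for the Jacobian of $F$. While $\|\zeta\|\le1$, we have $\nabla\Psi=\alpha'\otimes F(y)+\alpha\otimes F'(y)^\top\zeta$, and so
$$y^+=y+\varepsilon F(y)+\varepsilon\,\frac{\alpha^\top H\alpha}{\alpha^\top H\alpha'}\,F'(y)^\top\zeta,\qquad \zeta^+=\nu\zeta+O(\varepsilon).$$

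Start at $y^0$ with $\zeta^0=0$. Induction gives $\|\zeta^t\|=O(\varepsilon)$ for all $t$, which yields both stated bounds. The coordinate $y$ moves by $O(\varepsilon)$ per round and is stationary outside the support of $F$. The run is therefore bounded, and Lemma 1 transfers it to the scheduled method.

**Step 3: A nonconvergent run.** Take $p=2$, $\|y^0\|=1$, and $F(y)=y^\perp+(1-\|y\|^2)y$ on $B_3$. Then
$$\|y^{t+1}\|^2=\|y^t\|^2+2\varepsilon(1-\|y^t\|^2)\|y^t\|^2+O(\varepsilon^2).$$
For small $\varepsilon$, the sequence stays in the annulus $\frac12\le\|y\|\le2$, where it turns by an angle $\varepsilon+O(\varepsilon^2)$ in each round. Since $\|u^t-y^t\|=O(\varepsilon)$, the shared model circles forever. ∎
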